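# Stationary Points of Concave Quadratic Losses: Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning algorithms alternate between fitting a linear model and relabelling the samples with it. Once the model is eliminated, they minimize a concave quadratic function of the labels over a box, and their usual guarantee is convergence to a stationary point. Finding such a point is known to be CLS-complete for general and for bilinear quadratic programs. However, these results rely on indefinite Hessians and leave the concave case open. This paper proves that the concave case is CLS-complete too. Hardness holds even if the loss is strictly concave, saddle points are accepted, and each optimality condition may be violated by as much as the curvature in its own coordinate. Consequently, unless all problems in PPAD ∩ PLS can be solved in polynomial time, no efficient algorithm attains the stationarity guarantee of the concave-convex procedure, of least-squares self-training, of projected gradient attacks on linear models, or of EM for two Gaussians with one labelled sample.

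## 1 Self-labelling as a concave problem

A learner that lacks labels often supplies them itself. Self-training fits a least-squares classifier, labels the unlabelled samples with its predictions, and repeats [1]. The EM algorithm for a symmetric mixture of two Gaussians does the same with soft labels [2]. Both are instances of the concave-convex procedure [3], also known as the DC algorithm [4]. With hard labels the model can be eliminated in closed form. What remains is the maximization of a convex quadratic function over a cube, with one variable per sample and a Gram matrix as Hessian. The same problem arises in an $\ell_\infty$ adversarial attack [5] on a linear model with squared loss. Its global solution is NP-hard, so general convergence analyses aim at a stationary point [6], that is, a Karush–Kuhn–Tucker (KKT) point.

The cost of this weaker goal has a long history. Local solutions of nonconvex quadratic programs appear among the open questions of Pardalos and Vavasis [7]. Ye [8] computed $\varepsilon$-approximate KKT points in time polynomial in $1/\varepsilon$. Daskalakis and Papadimitriou [9] introduced the class CLS for problems of this kind. Fearnley, Goldberg, Hollender and Savani proved that CLS equals PPAD ∩ PLS [10], and that KKT points of quadratic programs over a box are CLS-complete [11]. Restricted Hessians were considered next. Anagnostides, Panageas and Yan [12] obtained completeness for bilinear objectives, and [13] obtained it with two negative eigenvalues. Polynomially bounded coefficients are studied in [14].

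Concave objectives behave differently. In the known reductions, real numbers are stored in variables that rest in the interior of their range. Concavity pushes every variable towards an endpoint and then holds it there. Indeed, the concave problem is easy whenever the diagonal entries of the Hessian have comparable sizes (Theorem 2.2). Its general complexity does not appear to have been determined.

This paper shows that it is CLS-complete. Local search is first distributed over many scales, so that each variable needs only inverse-polynomial accuracy on its own scale. The continuous relaxation of this search has spurious saddle points. These are removed by collecting unstable directions from independent copies and planting a PPAD-hard problem in their span. The planted function adapts a construction of Bernasconi and Castiglioni [15] for min-max optimization. Finally, since low relative accuracy suffices, every nonlinearity can be replaced by polynomially many sign variables.

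## 2 Stationarity of concave quadratic losses

### 2.1 Quadratic programs on a Gram matrix

Let $G\in\mathbb Q^{n\times n}$ be symmetric positive semidefinite and let $b\in\mathbb Q^n$, with all numbers written in binary. Consider

$$\max_{s\in[-1,1]^n}\ q(s)=\tfrac12 s^TGs+b^Ts, \tag{1}$$

which is the minimization of the concave loss $-q$. A feasible $s$ is a *KKT point* if, for every $i$,

$$s_i<1\ \Rightarrow\ (Gs+b)_i\le 0,\qquad s_i>-1\ \Rightarrow\ (Gs+b)_i\ge 0. \tag{2}$$

Equivalently, $s\in\operatorname{Sgn}(Gs+b)$, where $\operatorname{Sgn}$ acts coordinatewise and $\operatorname{Sgn}(0)=[-1,1]$. The point is a *loose KKT point* if (2) holds with the two zeros replaced by $G_{ii}$ and $-G_{ii}$, respectively.

Four known results are used.

1. CLS = PPAD ∩ PLS [10].
2. Computing an exact KKT point of a rational quadratic program over a box is in CLS [11].
3. *Local Max-Cut* is PLS-complete [16]. Given a graph with nonnegative integer weights, it asks for a cut whose weight cannot be increased by moving one vertex.
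4. *Pure-Circuit* is PPAD-complete [17]. An instance has nodes and gates, and each node is the output of exactly one gate. It asks for node values in $\{0,1,\bot\}$ that satisfy all gates. A NOR gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input whenever the input lies in $\{0,1\}$.

**Theorem 2.1 (Concave stationarity).** *Computing a KKT point of (1) is CLS-complete. It remains CLS-complete if $G$ is positive definite and any loose KKT point is accepted.*

*Proof.* Membership is result 2. By results 1, 3 and 4, an instance of a problem in CLS can be mapped to a Local Max-Cut instance and a Pure-Circuit instance so that a solution of either one solves it. Theorem 3.3 reduces the task of solving one of the two to finding an approximate stationary point of a layered loss, defined in Section 2.3. Theorem 3.4 reduces the latter task to finding a loose KKT point with $G$ positive definite. ∎

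An elementary bound shows what hard instances must look like.

**Theorem 2.2 (Bounded spread).** *If all $G_{ii}$ are positive, a KKT point can be found with at most $n^2\max_iG_{ii}/(4\min_iG_{ii})$ sign flips.*

*Proof.* Start at a vertex maximizing $b^Ts$. While some $i$ has $s_i(Gs+b)_i<0$, flip $s_i$. Each flip increases $q$ by $2G_{ii}-2s_i(Gs+b)_i>2G_{ii}$. The total increase is at most $\max_s\frac12s^TGs\le\frac12n^2\max_iG_{ii}$. ∎

### 2.2 Hardness theory for learning algorithms

A rational positive semidefinite matrix can be factored as $X^TX$ with $X$ rational in polynomial time. To do so, take an $LDL^T$ factorization and write each pivot $a/c=ac/c^2$ as a sum of rational squares, using the binary expansion of $ac$. For a positive definite instance of (1), fix such an $X$, with columns $x_1,\dots,x_n$. Put $x_0=XG^{-1}b$, so that $X^Tx_0=b$.

**Corollary 2.3 (Concave-convex procedure and adversarial attacks).** *Both of the following problems are CLS-complete.*

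1. *Find a critical point of $\frac12\|z\|_2^2-\|X^Tz+b\|_1$, that is, a point $z\in X\operatorname{Sgn}(X^Tz+b)$.*
2. *Find a fixed point of projected gradient ascent for $\frac12\|Xs+x_0\|_2^2$ over $\|s\|_\infty\le1$.*

*Proof.* The critical points in the first problem are exactly the points $z=Xs$ with $s\in\operatorname{Sgn}(X^TXs+b)$. Given $z$, such an $s$ is recovered by linear programming. The second objective is $q$ plus a constant, and the fixed points are its KKT points. ∎

Least-squares self-training is alternating minimization for the loss

$$\sum_{(x,y)\text{ labelled}}(x^Tw-y)^2+\sum_{x\text{ unlabelled}}(|x^Tw|-1)^2,\qquad y\in\{-1,1\}. \tag{3}$$

**Corollary 2.4 (Self-training).** *Finding a Clarke stationary point of (3) is CLS-complete.*

*Proof.* Let $Q=\sum xx^T$ over all samples and $c=\sum yx$ over the labelled ones. Let $U$ have the unlabelled samples as columns. Stationarity means that $Qw=c+Us$ for some $s\in\operatorname{Sgn}(U^Tw)$. Substituting $w=Q^+(c+Us)$ gives an instance of (1), which proves membership.

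For hardness, let $G$ be positive definite. Take $U=I$, $c=G^{-1}b$ and $\lambda=(1+\|c\|_2^2)\operatorname{tr}G$. The matrix $\lambda G^{-1}-I-cc^T$ is positive semidefinite, so it can be written as $2\sum_kr_kr_k^T$ with rational $r_k$. Use the labelled samples $(c,1)$, $(r_k,1)$ and $(r_k,-1)$. Then $Q=\lambda G^{-1}$. A stationary $w$ equals $(Gs+b)/\lambda$, where $s=Qw-c\in\operatorname{Sgn}(w)$, so $s$ is a KKT point. ∎

Consider next the model in which $y$ is uniform on $\{-1,1\}$ and $x\sim\mathcal N(y\mu,I)$. The fixed points of EM are the stationary points of the log-likelihood.

**Corollary 2.5 (EM with one label).** *Given one labelled sample and $n$ unlabelled samples, it is CLS-hard to find $\mu$ at which the gradient of the log-likelihood has Euclidean norm at most $1$.*

*Proof.* Use the labelled sample $(\lambda x_0,1)$ and the unlabelled samples $\lambda x_i$. With $s_i=\tanh(\lambda x_i^T\mu)$, the gradient is $\lambda x_0+\lambda Xs-(n+1)\mu$. If its norm is at most $1$, then

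$$\big|(n+1)\lambda x_i^T\mu-\lambda^2(Gs+b)_i\big|\le\lambda\|x_i\|_2 .$$

Let $\zeta=\min_iG_{ii}/(6\sum_{i,j}|G_{ij}|)$. For a sufficiently large $\lambda$ of polynomial bit length, $|(Gs+b)_i|>G_{ii}/3$ forces $s_i$ to be within $\zeta$ of the sign of $(Gs+b)_i$. Compute $s$ to accuracy $\zeta$, and round to $\pm1$ every entry within $2\zeta$ of $\pm1$. This changes $(Gs+b)_i$ by at most $G_{ii}/2$, and the result is a loose KKT point. ∎

Theorem 2.1 also contains the bilinear hardness of [12]. At a KKT point $(s,s')$ for the maximization of $s^TGs'+b^T(s+s')$, one has $(s-s')^T(Gs'+b)\ge0$ and $(s'-s)^T(Gs+b)\ge0$. Their sum forces $Gs=Gs'$, so $s$ satisfies (2).

### 2.3 Search as a layered loss minimization

From now on, "polynomial" refers to the size of the Local Max-Cut and Pure-Circuit instances. Every object is constructed in polynomial time. A fixed number of parameters is chosen in sequence, each polynomially large or small in terms of the earlier ones.

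Fix smooth functions $\sigma,\iota,\nu:\mathbb R\to\mathbb R$, with bounded derivatives of every order, such that:

- $\sigma$ is nondecreasing, equals $0$ on $(-\infty,0]$ and equals $1$ on $[1,\infty)$;
- $\iota(t)=t$ on $[-1,1]$, $|\iota|\le2$ and $0\le\iota'\le1$;
- $\nu(t)=t^{-1/2}$ for $t\ge1$, and $0\le\nu\le2$.

The *activations* are $\sigma,\sigma',\iota,\iota^2$ and $\nu$. With standard choices, they and their derivatives can be evaluated to inverse-polynomial accuracy in polynomial time.

All boxes below have polynomially bounded rational endpoints and sides of at least inverse-polynomial length. A function on a box is *shallow* if it is given by a feedforward network with these activations, constant depth, polynomial size, polynomially bounded rational weights and an affine output. Skip connections are allowed.

Shallow functions are closed under polynomially long sums and under a constant number of compositions. They are also closed under products of two, because $4xy=(x+y)^2-(x-y)^2$ and a rescaled $\iota^2$ computes squares on any polynomial range. Their values and their first and second derivatives are polynomially bounded.

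Let the variables be partitioned into blocks $1,\dots,L$, and let $\delta\in(0,1)$ be at least inverse-polynomial. A *layered loss* is a function

$$F=\sum_{j=1}^L\delta^jF_j,$$

where $F_j$ is shallow and depends only on blocks within a constant distance of $j$. A variable $z_i$ in block $j$ has *weight* $w_i=\delta^j$. Its *normalized derivative* is

$$D_iF=\partial_iF/w_i .$$

The weights can be exponentially small. By locality, however, every $D_iF$ is polynomially bounded and polynomially Lipschitz.

A point $z$ of the box is *$\varepsilon$-stationary* if two conditions hold for every $i$:

- $D_iF(z)\le\varepsilon$, unless $z_i$ is at its lower endpoint;
- $D_iF(z)\ge-\varepsilon$, unless $z_i$ is at its upper endpoint.

## 3 Theoretical analysis

### 3.1 Local search on many scales

The first step gives each bit of the cut weight its own block. The use of two registers and of geometrically weighted gates is customary in PLS reductions [16]. Hardness of local search under a different relative tolerance was proved for congestion games in [18].

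Encode cuts as bit strings $x$, with weight $W(x)\in\{0,\dots,2^L-1\}$. Let $S(x)$ be a heaviest cut among $x$ and its neighbours, with ties broken in a fixed order. Define

$$W_j(x)=\lfloor W(x)/2^{L-j}\rfloor,\qquad \operatorname{val}_j(x\mid x')=\operatorname{clip}_{[0,3]}\big(1+W_j(x)-2W_{j-1}(x')\big).$$

Block $j$ will hold a cut $x^j$. Let $x^0$ be a fixed cut and put $x^{L+1}=S(x^L)$. The *target* $\hat x^j$ is the heavier of $x^{j-1}$ and $x^{j+1}$. Iterated addition and comparison have uniform Boolean formulas of fan-in two and logarithmic depth [19]. Hence so do all bits of $S$, $\operatorname{val}_j$ and $\hat x^j$.

A *record* for block $j$ consists of a cut $x$ and a proposed value for every gate of the two formulas computing the bits of $\operatorname{val}_j(x\mid x')$. Its *score* against $x'$ is the number in $\{0,1,2,3\}$ written at the two output gates, minus four times the number of gates inconsistent with their inputs. The score is at most $\operatorname{val}_j(x\mid x')$, with equality for the correct record of $x$.

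Block $j$ contains the following bits.

- Two records and a pointer. The pointer declares one record *active* and the other *idle*. The cut in the active record is $x^j$, and the score of that record against $x^{j-1}$ is denoted $\operatorname{score}_j$.
- One bit for every gate of a family of logarithmic-depth formulas. Their inputs are the active cuts in blocks $j-1,j,j+1$. They output the correct record of $\hat x^j$ against $x^{j-1}$, one formula per bit.

Regard each idle bit as a copy gate placed after the output of the corresponding formula. Give penalty $2^h$ to a gate at distance $h$ from its idle bit. Let $\operatorname{pen}_j$ be the total penalty of the inconsistent gates in these formulas, including the copy gates. Choose a polynomial $B\ge1$ that bounds all $|\operatorname{score}_j|$ and $\operatorname{pen}_j$, and set

$$\delta=\frac1{8B},\qquad \Gamma=\frac{96B}{\delta},\qquad E=\sum_{j=1}^L\delta^j\big(8\operatorname{pen}_j-\Gamma\operatorname{score}_j\big).$$

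An active or idle bit is a function of three stored bits. Thus $E$ is a sum of terms that each depend on at most nine bits. Encoding bits by $t_i=\pm1$ turns $E$ into a multilinear polynomial of constant degree, which is a layered loss on the cube.

Suppose that at a vertex $t$ no flip of a bit $i$ lowers $E$ by more than $6w_i$. Flipping an inconsistent gate counted in $\operatorname{pen}_j$ repairs that gate and can spoil only its successor. This lowers $\operatorname{pen}_j$ by at least $1$ and changes nothing else. Hence all penalties vanish, and every idle record is the correct record of its target.

Suppose that $\operatorname{score}_j<\operatorname{val}_j(\hat x^j\mid x^{j-1})$. Flipping pointer $j$ then raises $\operatorname{score}_j$ by at least $1$. The only other quantities affected are $\operatorname{pen}_{j-1},\operatorname{pen}_j,\operatorname{pen}_{j+1}$ and $\operatorname{score}_{j+1}$. So $E$ falls by at least

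$$\Gamma\delta^j-24B\delta^{j-1}-2B\Gamma\delta^{j+1}=\tfrac12\Gamma\delta^j>6\delta^j,$$

a contradiction. Since $\operatorname{val}_j(x\mid x')$ is nondecreasing in $W(x)$, it follows that

$$\operatorname{val}_j(x^j\mid x^{j-1})\ \ge\ \max\big\{\operatorname{val}_j(x^{j-1}\mid x^{j-1}),\ \operatorname{val}_j(x^{j+1}\mid x^{j-1})\big\}. \tag{4}$$

The first entry of the maximum is $1$ or $2$.

Induction on $j$ now gives $W_j(x^{j+1})\le W_j(x^j)$ for $0\le j\le L$. For $j=0$ both sides vanish. The claim for $j-1$ gives $W_j(x^j)\le2W_{j-1}(x^{j-1})+1$, so the left side of (4) is $1$ or $2$. Any cut with larger $W_j$ than $x^j$ therefore has strictly larger $\operatorname{val}_j$, and (4) yields the claim for $j$.

For $j=L$ the claim reads $W(S(x^L))\le W(x^L)$, so $x^L$ is a local maximum. Finally, by multilinearity, flipping $t_i$ lowers $E$ by exactly $2w_it_iD_iE(t)$. The construction can be summarized as follows.

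**Theorem 3.1 (Layered local search).** *From a Local Max-Cut instance one can construct a multilinear layered loss $E$ of constant degree such that every vertex $t$ with $t_iD_iE(t)\le3$ for all $i$ yields a locally maximal cut.*

### 3.2 A saddle point that is hard to locate

The second step perturbs a nondegenerate quadratic saddle so that all its critical points solve Pure-Circuit. The use of many copies with staggered regularization coefficients, controlled by a harmonic sum, comes from [15]. The unconstrained version needed here is proved in full.

Let the instance have $m$ nodes, and define $T:\mathbb R^m\to[0,5]^m$ gate by gate.

- For a NOR gate with inputs $a,a'$ and output $b$, let $T_b(x)=5(1-\sigma(x_a-1))(1-\sigma(x_{a'}-1))$.
- For a PURIFY gate with input $a$ and outputs $b,b'$, let $T_b(x)=5\sigma(x_a-1)$ and $T_{b'}(x)=5\sigma(x_a-3)$.

Call $x$ *good* if $\|x-T(x)\|_\infty\le1$. A good point satisfies every gate when $x_a\le1$ is read as $0$, $x_a\ge4$ as $1$, and other values as $\bot$. Note also that $\partial_aT(x)=0$ whenever $|x_a|\ge4$.

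Let $N$ be an integer to be chosen. Introduce $z\in\mathbb R^m$, and vectors $x_\alpha,d_\alpha\in\mathbb R^m$ for each index $\alpha=(a,\pm,k)$, where $a$ is a node and $k$ is an integer with $|k|\le6N$. Fix an integer $\Delta=O(m)$ with $\Delta\ge1+2\sup_{x,b}\sum_c|\partial_bT_c(x)|$, and put

$$\omega_\alpha(z)=\sigma\big(\pm(z_a-T_a(z))\big),\qquad \mu_\alpha(z)=\pm6N\iota(z_a/6)-k,\qquad \beta(d)=\frac{\Delta^2}2\sum_b\iota(d_b/\Delta)^2 .$$

With $\iota$ acting coordinatewise, define

$$g=\tfrac12\|z\|_2^2+\sum_\alpha\Big[-\langle x_\alpha,d_\alpha\rangle+\omega_\alpha(z)\langle T(x_\alpha),\iota(d_\alpha)\rangle+\mu_\alpha(z)\beta(d_\alpha)\Big].$$

Suppose that $\|\nabla g\|_\infty\le\varepsilon_1:=1/(20mN)$, and that neither $z$ nor any $x_\alpha$ is good. A contradiction is derived for large $N$.

Fix $\alpha$ and omit it from the notation. The derivative in $x_b$ gives

$$\Big|d_b-\omega\sum_c\partial_bT_c(x)\,\iota(d_c)\Big|\le\varepsilon_1. \tag{5}$$

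Hence $\|d\|_\infty\le\Delta$, so $\beta(d)=\frac12\|d\|_2^2$ and $\nabla\beta(d)=d$. The derivative in $d_b$ then gives

$$\big|\omega T_b(x)\iota'(d_b)-x_b+\mu d_b\big|\le\varepsilon_1. \tag{6}$$

If $|x_b|<4$, then (6) implies $|\mu d_b|\le10$. Otherwise (5) implies $|d_b|\le\varepsilon_1$, and the same bound follows from $|\mu|\le18N$. In both cases $|\iota(d_b)|\le\min\{2,10/|\mu|\}$.

For a fixed node and sign, the numbers $\mu_\alpha$ are spaced one unit apart. Summing the last bound over $k$, and then over the $2m$ pairs of a node and a sign, shows that

$$R_a:=\sum_\alpha\partial_a\omega_\alpha(z)\,\langle T(x_\alpha),\iota(d_\alpha)\rangle=O(m^2\log N).$$

Moreover, $R_a=0$ if $|z_a|\ge6$, because all $\partial_a\omega_\alpha$ vanish there.

Since $z$ is not good, there are a node $a$ and a sign with $\pm(z_a-T_a(z))>1$. Let $Y$ be the sum of $\beta(d_\alpha)$ over the indices with this node and this sign; for them $\omega_\alpha=1$. Let $Y'$ be the corresponding sum for the opposite sign, where $\omega_\alpha=0$. By (5), $NY'\le13mN^2\varepsilon_1^2\le1$. Therefore

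$$\pm\,\partial_{z_a}g=\pm z_a+N\iota'(z_a/6)(Y-Y')\pm R_a\ \ge\ \pm z_a+N\iota'(z_a/6)Y-1-|R_a|. \tag{7}$$

If $|z_a|\ge6$, then $\pm z_a\ge6$ and $R_a=0$. The right side of (7) is at least $5$, which is impossible.

If $|z_a|<6$, then $\iota'(z_a/6)=1$, and some index counted in $Y$ has $|\mu_\alpha|\le\frac12$. If $\|d_\alpha\|_\infty\le1$ for that index, (6) would make $x_\alpha$ good. Thus $Y\ge\frac12$, and the right side of (7) is at least $N/2-7-O(m^2\log N)$. This exceeds $\varepsilon_1$ when $N$ is a large constant times $m^3$, which is again impossible.

It remains to diagonalize the quadratic part. Substitute $x_\alpha=u_\alpha+v_\alpha$ and $d_\alpha=(v_\alpha-u_\alpha)/2$. Collect $z$ and the $u_\alpha$ in a vector $u$, and the $v_\alpha$ in a vector $v$. Then

$$g=\tfrac12\|u\|_2^2-\tfrac12\|v\|_2^2+P(u,v).$$

The variables enter $P$ only through bounded activations. So a single shallow network computes $P$ on the whole space, and its first and second derivatives are polynomially bounded everywhere. Taking $\varepsilon_0=\varepsilon_1/2$ accounts for the change of variables and gives the next statement.

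**Theorem 3.2 (Hidden saddle).** *From a Pure-Circuit instance one can construct such a function $P$ and an inverse-polynomial $\varepsilon_0$ so that every rational $(u,v)$ with*

$$\|u+\nabla_uP(u,v)\|_\infty\le\varepsilon_0,\qquad \|v-\nabla_vP(u,v)\|_\infty\le\varepsilon_0 \tag{8}$$

*yields a solution in polynomial time.*

The dimension of $v$ is denoted by $r$.

### 3.3 Removal of the spurious stationary points

The function $g$ cannot simply be added to a loss on a box, since $v$ would escape to the boundary. Its $r$ descending directions will instead be supplied by the fractional variables in many copies of $E$.

#### 3.3.1 A single copy

Call two indices *adjacent* if their variables share a monomial of $E$. Choose an inverse-polynomial $\tau<1/4$ such that no $D_iE$ changes by more than $1$ over an $\ell_\infty$ distance of $2\tau$. Let

$$\psi(t)=4\sigma\Big(\frac{1-\tau-t}\tau\Big)+4\sigma\Big(\frac{1-\tau+t}\tau\Big)-6 .$$

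This function equals $2$ for $|t|\le1-2\tau$ and $-2$ for $|t|\ge1-\tau$.

Let $\theta>0$ be small. Give each $t_i\in[-1,1]$ a *latch* $l_i\in[-\theta,\theta]$ in the same block, and define

$$f(t,l)=E(t)-\sum_iw_i\Big(\tfrac12t_i^2+\tfrac12l_i^2+\theta l_i\psi(t_i)\Big).$$

For each variable $p$ of $f$, put $v_p=-D_pf$. Explicitly,

$$v_{t_i}=t_i-D_iE(t)+\theta l_i\psi'(t_i),\qquad v_{l_i}=l_i+\theta\psi(t_i).$$

These functions are shallow. Since $E$ is multilinear, there is a polynomial $C$, independent of $\theta$, such that

$$|\partial_pv_p-1|\le C\theta,\qquad |\partial_pv_{p'}|\le C\theta\quad(p'\ne p), \tag{9}$$

except that the second bound may fail when $p$ and $p'$ are adjacent $t$-variables.

The latches serve to prevent adjacent $t$-variables from being used together. Define selectors with values in $[0,1]$ by

$$\chi_{l_i}=\sigma(2-2l_i/\theta)\,\sigma(2+2l_i/\theta),$$

$$\chi_{t_i}=\sigma\Big(\sigma(2l_i/\theta)-\sum_{i'<i\text{ adjacent to }i}\big(1-\sigma(-2l_{i'}/\theta)\big)\Big).$$

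If $\chi_{t_i}>0$, then $l_i>0$ and every earlier adjacent latch is negative. In particular, two adjacent $t$-variables never both have positive selectors.

Let $(t,l)$ be $\zeta$-stationary for $f$, with $\zeta<\theta$. If $|t_i|\ge1-\tau$, then $D_{l_i}f\ge\theta$, so $l_i=-\theta$. If $|t_i|\le1-2\tau$, then $D_{l_i}f\le-\theta$, so $l_i=\theta$. Two properties follow.

**(A)** *If $\chi_p>0$, then $p$ is in the interior of its range and $|v_p|\le\zeta$.*

For a latch, interiority follows from the definition of its selector. For $p=t_i$, the latch $l_i$ is positive, so $|t_i|<1-\tau$. The bound on $v_p$ is the stationarity condition at an interior coordinate.

**(B)** *If no selector equals $1$, then $\bar t=\operatorname{sign}(t)$ yields a locally maximal cut.*

In this case all latches satisfy $|l_i|>\theta/2$. If some latch were positive, the first such index would have $\chi_{t_i}=1$. So all latches are negative, and all $|t_i|>1-2\tau$. Stationarity gives $\bar t_iD_iE(t)\le1+\theta^2\|\psi'\|_\infty+\zeta\le2$ for small $\theta$. By the choice of $\tau$, $\bar t_iD_iE(\bar t)\le3$, and Theorem 3.1 applies.

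#### 3.3.2 Many copies

Let $f$ have $n_f$ variables. Take $M=(4r+1)n_f$ independent copies of them, marked by a superscript $c$. For each variable $p$ of $f$ and each $k=1,\dots,r$, define

$$A_p^c=\sum_{c'\le c}(\chi_p^{c'})^2,\qquad \tilde e_{pk}^{\,c}=\chi_p^c\,\sigma(2+A_p^c-4k)\,\sigma(2-A_p^c+4k),$$

$$e_{pk}^c=\tilde e_{pk}^{\,c}\;\nu\Big(\sum_{c'}(\tilde e_{pk}^{\,c'})^2\Big),\qquad V_{pk}=\sum_ce_{pk}^c\,v_p^c .$$

For fixed $p$, the vectors $e_{pk}=(e_{pk}^c)_c$ have disjoint supports, because $e_{pk}^c\neq0$ requires $|A_p^c-4k|<2$.

Suppose that $A_p^M\ge4r+1$. Let $c_1$ and $c_2$ be the first copies at which $A_p^c$ reaches $4k-1$ and $4k$, respectively. The increments of $A_p^c$ are at most $1$, so $\tilde e_{pk}^{\,c}=\chi_p^c$ for $c_1\le c\le c_2$. The squares of these entries sum to at least $1$, so $\nu$ normalizes the vector exactly. Hence

$$A_p^M\ge4r+1\quad\Longrightarrow\quad e_{p1},\dots,e_{pr}\text{ are orthonormal}. \tag{10}$$

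For each $p$, add a vector $u_p$ to the block of $p$. Its coordinates range over $[-U,U]$, where $U\ge1+\sup\|\nabla P\|_\infty$. With $V_p=(V_{pk})_k$ and a small $\rho>0$, set

$$F=\sum_{c=1}^Mf(t^c,l^c)+\rho^2\sum_pw_p\Big[\tfrac12\|u_p\|_2^2+P(u_p,V_p/\rho)\Big]. \tag{11}$$

Each $V_p$ is shallow and involves only blocks within distance two of the block of $p$. Thus $F$ is a layered loss.

Consider a $\rho^3$-stationary point of $F$. Below, $C$ denotes polynomial bounds independent of $\theta$ and $\rho$. The symbol $C_\theta$ denotes bounds that may also depend polynomially on $1/\theta$, but not on $\rho$.

The normalized gradient in $u_p$ is $\rho^2(u_p+\nabla_uP)$. By the choice of $U$, stationarity excludes both endpoints, and so

$$\|u_p+\nabla_uP(u_p,V_p/\rho)\|_\infty\le\rho. \tag{12}$$

For the variable $p$ in copy $c$, the normalized derivative is

$$D_{p,c}F=-v_p^c+\rho\sum_{p',k}\frac{w_{p'}}{w_p}\,\partial_{v_k}P(u_{p'},V_{p'}/\rho)\;\partial_{p,c}V_{p'k}. \tag{13}$$

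Only terms with $w_{p'}/w_p\le\delta^{-2}$ are nonzero, so the sum is bounded by $C_\theta$. Every copy is therefore $\zeta$-stationary for $f$ with $\zeta=C_\theta\rho$. Take $\rho$ so small that $\zeta<\theta$.

If some copy has no selector equal to $1$, property (B) solves Local Max-Cut. Otherwise, by the pigeonhole principle, some $p$ has $\chi_p^c=1$ in at least $4r+1$ copies. Fix this $p$; then (10) applies to it.

To evaluate (13), expand

$$\partial_{p,c}V_{p'k}=e_{p'k}^c\,\partial_pv_{p'}^c+\sum_{c'}\big(\partial_{p,c}e_{p'k}^{c'}\big)v_{p'}^{c'} .$$

If $\chi_{p'}^{c'}>0$, then $|v_{p'}^{c'}|\le\zeta$ by (A). If $\chi_{p'}^{c'}=0$, then this smooth nonnegative function has zero gradient, and so does $e_{p'k}^{c'}$. The sum over $c'$ is thus at most $C_\theta\rho$ in absolute value.

Now let $c$ be any copy with $\chi_p^c>0$. If $p$ and $p'$ are adjacent $t$-variables, then $e_{p'k}^c=0$. In every other case (9) applies, and $|e_{p'k}^c|\le2$. Also, $p$ is interior in copy $c$ by (A), so $|D_{p,c}F|\le\rho^3$. Equation (13) becomes

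$$\Big|v_p^c-\rho\sum_ke_{pk}^c\,\partial_{v_k}P(u_p,V_p/\rho)\Big|\le C\theta\rho+C_\theta\rho^2 .$$

Each vector $e_{pk}$ is supported on these copies. Taking the inner product with it, using (10) and dividing by $\rho$ gives

$$\|V_p/\rho-\nabla_vP(u_p,V_p/\rho)\|_\infty\le C\theta+C_\theta\rho. \tag{14}$$

Choose first $\theta$ and then $\rho$, both inverse-polynomial, so that the right sides of (12) and (14) are at most $\varepsilon_0/2$. Since $\nabla P$ is polynomially Lipschitz, a rational approximation of $(u_p,V_p/\rho)$ of inverse-polynomial accuracy satisfies (8) and solves Pure-Circuit. A decoder can try every copy and every $p$, and verify each candidate. The two hard problems are now joined in one loss.

**Theorem 3.3 (Layered stationarity).** *From a Local Max-Cut instance and a Pure-Circuit instance one can construct a layered loss $F$ and an inverse-polynomial $\varepsilon$ such that every rational $\varepsilon$-stationary point of $F$ yields, in polynomial time, a solution of at least one of the two instances.*

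### 3.4 From layered losses to a Gram matrix

Let $F$ be any layered loss and let $\varepsilon$ be inverse-polynomial. Three transformations lead to problem (1). In each of them, $C$ denotes polynomial bounds independent of the parameters chosen in that step.

#### 3.4.1 Hidden units as variables

This step uses the method of auxiliary coordinates [20]. Let the constant $A$ bound all activations in absolute value. For each hidden unit $h$ of the network for $F_j$, add a variable $y_h\in[-A-1,A+1]$ to block $j$. Let $\phi_h$ be its activation. Let $\ell_h$ be its affine input, written in the original variables and the $y$-variables of earlier units, and let $\ell_{\rm out}$ be the affine output. Replace $F_j$ by

$$\tilde F_j=\ell_{\rm out}+\frac K2\sum_h\big(y_h-\phi_h(\ell_h)\big)^2 .$$

With $\pi_h=K(\phi_h(\ell_h)-y_h)$, the normalized derivative of $\tilde F=\sum_j\delta^j\tilde F_j$ in $y_h$ is

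$$-\pi_h+\partial_{y_h}\ell_{\rm out}+\sum_{h'\text{ after }h}\pi_{h'}\,\phi_{h'}'(\ell_{h'})\,\partial_{y_h}\ell_{h'}. \tag{15}$$

Take an $\varepsilon'$-stationary point of $\tilde F$, with $\varepsilon'\le1$, and go backwards through the layers. Suppose that the $\pi_{h'}$ of later layers are polynomially bounded, independently of $K$. At the upper endpoint of $y_h$ one has $-\pi_h\ge K$, and at the lower endpoint $-\pi_h\le-K$. For large $K$, both violate stationarity. Hence $y_h$ is interior, (15) has absolute value at most $\varepsilon'$, and $\pi_h$ is polynomially bounded as well. The depth is constant, so all $|\pi_h|\le C$.

Going forwards, every $y_h$ and $\ell_h$ is then within $C/K$ of its value in the original network. Thus (15) says that the $\pi_h$ satisfy the backpropagation recursion of that network, with errors at most $C(\varepsilon'+1/K)$. For an original variable $z_i$,

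$$\partial_i\tilde F_j=\partial_i\ell_{\rm out}+\sum_h\pi_h\phi_h'(\ell_h)\,\partial_i\ell_h ,$$

which is the last step of backpropagation. By constant depth and locality, $|D_i\tilde F-D_iF|\le C(\varepsilon'+1/K)$. For suitable polynomial $K$ and $1/\varepsilon'$, the original variables are therefore $\varepsilon$-stationary for $F$.

After the squares are expanded, the only terms that are not functions of a single affine form are the products $y\phi(\ell)$. Let $\Phi'=\phi$, and replace each such product by

$$\frac{\Phi(\ell+\kappa y)-\Phi(\ell)}\kappa .$$

Its derivatives in $y$ and $\ell$ change by $O(\kappa)$. For a small inverse-polynomial $\kappa$, all normalized derivatives change by at most $\varepsilon'/2$.

Write $z$ for all the variables. It now suffices to find an $(\varepsilon'/2)$-stationary point of a polynomially long sum

$$\hat F(z)=\sum_k\bar w_k\,g_k(\ell_k(z)).$$

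Here $\bar w_k=\delta^j$ for some $j$. The affine form $\ell_k$ has polynomially bounded coefficients and involves only blocks near $j$. After constant terms are dropped, its gradient $a_k$ is nonzero. For some polynomial $\Lambda$, each $g_k'$ is $(\Lambda/2)$-Lipschitz on $\mathbb R$ and satisfies $|g_k'(0)|\le\Lambda$.

#### 3.4.2 Removal of the box

Choose a polynomially bounded interval $I_k$ that contains $\ell_k(z)$ whenever $z$ is within $\ell_\infty$ distance $1$ of the box. Put $\Lambda_k=\Lambda$, and define $H_k$ on $I_k$ by

$$g_k'(t)=\Lambda_kt-H_k(t). \tag{16}$$

The slopes of $H_k$ on $I_k$ lie in $[\Lambda_k/2,3\Lambda_k/2]$. Extend $H_k$ continuously by constants outside $I_k$, and redefine $g_k$ there by (16). This leaves $\hat F$ unchanged near the box. On the whole space, $|D_i\hat F(z)|\le C(1+\|z\|_\infty)$.

For each variable $z_i$, with range $J_i$, add the term $\frac12K'w_i\operatorname{dist}(z_i,J_i)^2$. It also has the form (16), with $\ell_k=z_i$, $\bar w_k=w_i$, $I_k=J_i$, $\Lambda_k=K'$ and $H_k=K'\operatorname{clip}_{J_i}$. Call the resulting sum $\bar F$.

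Suppose that $|D_i\bar F(z)|\le\varepsilon'/4$ for all $i$, and let $d$ be the $\ell_\infty$ distance from $z$ to the box. Then $K'd\le C(1+d)$, so $d\le2C/K'\le1$ for large $K'$.

Let $z'$ be the projection of $z$ onto the box. If $z_i'$ is not at its lower endpoint, the added term has nonnegative derivative at $z_i$. Hence $D_i\hat F(z')\le\varepsilon'/4+Cd$. The other endpoint is symmetric. For a large polynomial $K'$, the point $z'$ is thus $(\varepsilon'/2)$-stationary for $\hat F$.

#### 3.4.3 Sign variables

Let $\xi>0$ be small. Divide each $I_k$ by rational points $\vartheta_{k0}<\dots<\vartheta_{kn_k}$, including its endpoints, with gaps between $\xi/2$ and $\xi$. Compute rationals $H_{km}$ within $\Lambda_k\xi/16$ of $H_k(\vartheta_{km})$. The slope bounds give

$$c_{km}:=\tfrac12(H_{km}-H_{k,m-1})\in(0,\Lambda_k\xi]\qquad(1\le m\le n_k).$$

Put $c_{k0}=\frac12(H_{k0}+H_{kn_k})$. Introduce a variable $s_{km}\in[-1,1]$ for each $m\ge1$, and define

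$$\Psi(z,s)=\sum_k\bar w_k\Big[\tfrac12\Lambda_k\ell_k(z)^2-c_{k0}\ell_k(z)-\sum_{m\ge1}c_{km}s_{km}\big(\ell_k(z)-\vartheta_{km}\big)\Big].$$

The Hessian in $z$ is $Q=\sum_k\bar w_k\Lambda_ka_ka_k^T$. It is positive definite because of the terms added in Section 3.4.2. As in Toland's duality [21], eliminate $z$. Let $z(s)$ be the unconstrained minimizer, which is affine in $s$, and set

$$q^\circ(s)=-\Psi(z(s),s)=\tfrac12s^TG^\circ s+b^Ts+\text{const}.$$

The matrix $G^\circ$ is the Gram matrix of the vectors $\bar w_kc_{km}a_k$ in the inner product given by $Q^{-1}$. Both $G^\circ$ and $b$ are rational and computable in polynomial time. Since $Q\succeq\bar w_k\Lambda_ka_ka_k^T$, one has $a_k^TQ^{-1}a_k\le1/(\bar w_k\Lambda_k)$. Consequently

$$\partial_{km}q^\circ(s)=\bar w_kc_{km}\big(\ell_k(z(s))-\vartheta_{km}\big),\qquad 0<G^\circ_{km,km}\le\frac{\bar w_kc_{km}^2}{\Lambda_k}\le\bar w_kc_{km}\,\xi. \tag{17}$$

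The output instance consists of $b$ and the positive definite matrix $G=G^\circ+\operatorname{diag}(G^\circ)$.

Let $s$ be a loose KKT point of this instance. If $s_{km}<1$, then $\partial_{km}q^\circ(s)\le3G^\circ_{km,km}$. If $s_{km}>-1$, then $\partial_{km}q^\circ(s)\ge-3G^\circ_{km,km}$. With $t_k=\ell_k(z(s))$, (17) implies

$$\vartheta_{km}<t_k-3\xi\ \Rightarrow\ s_{km}=1,\qquad \vartheta_{km}>t_k+3\xi\ \Rightarrow\ s_{km}=-1 .$$

By telescoping, $\hat H_k=c_{k0}+\sum_{m\ge1}c_{km}s_{km}$ lies between two values $H_{km}$ whose grid points are within $4\xi$ of $\operatorname{clip}_{I_k}(t_k)$. Hence $|\hat H_k-H_k(t_k)|\le7\Lambda_k\xi$.

The optimality of $z(s)$ reads $\sum_k\bar w_k(\Lambda_kt_k-\hat H_k)a_k=0$. Together with (16), it gives

$$\nabla\bar F(z(s))=\sum_k\bar w_k\big(\hat H_k-H_k(t_k)\big)a_k .$$

A term that involves $z_i$ has polynomially bounded $\bar w_k/w_i$. Therefore $|D_i\bar F(z(s))|\le C\xi$, which is at most $\varepsilon'/4$ for an inverse-polynomial $\xi$. With this choice the number of sign variables is polynomial. Sections 3.4.2 and 3.4.1 turn $z(s)$ into an $\varepsilon$-stationary point of $F$. This establishes the last reduction needed for Theorem 2.1.

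**Theorem 3.4 (Gram representation).** *Given a layered loss $F$ and an inverse-polynomial $\varepsilon$, one can compute in polynomial time a rational positive definite $G$ and a rational $b$ such that every rational loose KKT point of (1) yields, in polynomial time, an $\varepsilon$-stationary point of $F$.*

## 4 Conclusion

Concavity does not make first-order stationarity over a box any easier: the problem is complete for PPAD ∩ PLS, as it is for arbitrary quadratic programs. The obstruction applies to every algorithm and to every stationary point, including saddles and points with fractional labels. It carries over to self-training, the concave-convex procedure, projected gradient attacks and semi-supervised EM.

The result concerns the worst case. Its instances have curvatures spread over exponentially many scales, and Theorem 2.2 shows that a superpolynomial spread is necessary for hardness. Two questions remain open: whether the dependence on the spread in that theorem can be reduced substantially, and which assumptions on the data distribution allow efficient algorithms when the spread is large.
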